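# Pseudospectral Shattering in Linear Time from a Recycled Random Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a small Gaussian matrix to an arbitrary $n\times n$ matrix separates its eigenvalues and makes its eigenvectors well conditioned. This costs $n^2$ random numbers and $n^2$ operations per matrix-vector product. We show that $O(n)$ random numbers, recycled through a fixed structure, are enough. One construction is applied in $O(n\log n)$ time and matches, up to constants, the Gaussian bounds on the least singular value and on eigenvalue condition numbers. A second has a deterministic structure, is applied in $O(n)$ time, and gives polynomial bounds, for which known sparse perturbations need $n^{1+\Omega(1)}$ entries. A single structural constant controls all of the estimates. The analysis also covers real perturbations, where it removes the logarithmic factor from the known bound for the real Davies conjecture.

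## 1. Introduction

Suppose that a matrix $M\in\mathbb C^{n\times n}$ with $\|M\|\le1$ is replaced by
$$X=M+\gamma E,\tag{1}$$
where $\gamma>0$ is small and $E$ is a random matrix of norm $O(1)$, drawn without looking at $M$. When $E$ has independent Gaussian entries, $X$ is well behaved however degenerate $M$ was. Its least singular value is typically at least of order $\gamma/n$ (Sankar et al., 2006). For complex entries it has an eigenvector basis of condition number $O(n^{3/2}/\gamma)$ (Banks et al., 2021), which proves a conjecture of Davies (2007). Its eigenvalues are also polynomially separated, so its pseudospectrum breaks into $n$ small pieces. This *pseudospectral shattering* underlies the algorithm of Banks et al. (2023) for diagonalization in nearly matrix multiplication time. Real perturbations were treated by Banks et al. (2020) and by Jain et al. (2021), who obtained Davies' rate $1/\gamma$ up to a logarithmic factor.

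Dense noise is expensive. If $M$ is sparse or otherwise fast to apply, then $E$ dominates the storage and the running time of any iterative method. It is therefore natural to ask how cheap a shattering perturbation can be. Shah et al. (2024) studied sparse noise. They obtained quasi-polynomial bounds from $O(n\log^2n)$ random entries, and bounds $n^{O_a(1)}$ from $n^{1+a}$ entries. Chenakkod et al. (2026) reduced the ordinary condition number to $O(n)$ with $O(n)$ random numbers, but that result concerns singular values and not eigenvectors. To our knowledge, no perturbation with $n^{1+o(1)}$ multiplication time was known to give polynomial shattering.

We solve this problem with an idea from kernel approximation. Choromanski and Sindhwani (2016) generate a large random matrix from a short random vector, the *budget of randomness*, by passing it through a fixed linear structure. They bound the quality of the result by deterministic constants of that structure. We find a constant that governs spectral regularization, and we build fast structures for which it has the optimal order. The paper makes three contributions.

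- We define the *effective dimension* $D$ of a recycling scheme (Section 3). It controls small singular values, eigenvalue condition numbers and eigenvalue gaps, for complex and for real noise (Theorems 4.2 and 4.3).
- We construct a scheme with budget $O(n)$, multiplication time $O(n\log n)$ and $D=O(n)$ (Theorem 4.5). It gives eigenvector condition number $O(n^{3/2}/\gamma)$ and gap $\Omega(\gamma n^{-3/2})$. Neither the budget nor $D$ can be improved by more than a constant factor (Proposition 4.8).
- We construct a deterministic scheme with budget $O(n)$, multiplication time $O(n)$ and $D=n^{O(1)}$ (Theorem 4.6). Polynomial shattering thus costs no more, up to a constant, than reading the vector being multiplied.

## 2. Background and Preliminaries

Throughout, $n\ge2$, $|x|$ is the Euclidean norm, $|x|_1$ is the $\ell_1$ norm and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants. Time is counted in arithmetic operations.

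### 2.1 Conditioning and Gaussian Perturbations

Let $X$ have distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with rank-one spectral projectors $\Pi_i$. Put
$$\kappa_i=\|\Pi_i\|,\qquad \operatorname{gap}(X)=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad \kappa_V(X)=\inf\|V\|\,\|V^{-1}\|,$$
where the infimum runs over eigenvector matrices $V$. Scale the $i$th column of $V$ and the $i$th row of $V^{-1}$ so that both have length $\sqrt{\kappa_i}$. Taking Frobenius norms gives
$$\kappa_V\le\sum_i\kappa_i\le\Big(n\sum_i\kappa_i^2\Big)^{1/2}.\tag{2}$$

The pseudospectrum $\Lambda_\varepsilon(X)=\{z:\sigma_{\min}(X-zI)\le\varepsilon\}$ lies in the discs of radius $\varepsilon\kappa_V$ about the eigenvalues. These discs are disjoint when $\varepsilon<\operatorname{gap}/(2\kappa_V)$.

Our benchmark is (1) with $E$ a Ginibre matrix, whose entries are independent complex Gaussians of variance $1/n$. Banks et al. (2021) proved, for open sets $\Omega\subset\mathbb C$, that
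$$\mathbb P[\sigma_{\min}(X)\le\varepsilon]\le\frac{n^2\varepsilon^2}{\gamma^2},\qquad \mathbb E\sum_{\lambda_i\in\Omega}\kappa_i^2\le\frac{n^2\operatorname{area}(\Omega)}{\pi\gamma^2}.\tag{3}$$
For $\gamma<1/2$, Banks et al. (2023) showed that $\kappa_V\le n^2/\gamma$ and $\operatorname{gap}\ge\gamma^4/n^5$ with probability $1-O(1/n)$.

### 2.2 Expanders

Call an $N\times N$ zero-one matrix $\Gamma$ a *$d$-expander* if all its row and column sums equal $d$ and its second singular value is at most $2\sqrt d$. By the expander mixing lemma, every $m\times m$ submatrix of $\Gamma$ then contains at least $dm^2/N-2\sqrt d\,m$ ones. Adjacency or biadjacency matrices of Ramanujan graphs give the following.

**Theorem 2.1** (Lubotzky et al., 1988). *For all $q\ge1$ and $N_0\ge q^2$ there is an explicit $d$-expander of order $N$, with $q\le d\le Cq$ and $N_0\le N\le CN_0$.*

For a set $U$ of left vertices in a bipartite graph, let $\partial U$ be its set of neighbours.

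**Theorem 2.2** (Capalbo et al., 2002). *There are constants $d_0$ and $\beta>0$ such that, for every large power of two $L$, there is an explicit bipartite graph with $L$ left vertices of degree $d_0$ and $L/2$ right vertices, in which $|\partial U|\ge\frac{31}{32}d_0|U|$ whenever $|U|\le\beta L$.*

Taking for $U$ two vertices with a common neighbour shows that $d_0\ge16$.

### 2.3 Random Sign Matrices

We use three standard estimates. The first is the Rademacher-sum lemma of Rudelson and Vershynin (2008, Section 3), applied to the rows of a Hadamard matrix. The second is due to Bandeira and van Handel (2016), and the third to Talagrand (1995).

**Theorem 2.3.**

*(a) Let $H$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$, and let $\Delta$ be diagonal with independent random signs. For $2\le k\le n$,*
$$\mathbb E\max_{|J|\le k}\|(H^T\Delta H)_{J\times J}\|\le C\sqrt{k/n}\,\log^2n.$$

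*(b) Give independent random signs to the entries of an $N\times N$ zero-one matrix with $q$ ones in each row and column. The expected norm of the result is at most $C(\sqrt q+\sqrt{\log N})$.*

*(c) A convex $L$-Lipschitz function $f$ of independent random signs satisfies $\mathbb P[f\ge\mathbb Ef+u]\le Ce^{-cu^2/L^2}$.*

## 3. Structured Perturbations from Short Random Vectors

This section describes the model and the construction. The guarantees are stated in Section 4 and proved in the Appendix.

### 3.1 Rank-one Models

In the $\mathcal P$-model of Choromanski and Sindhwani (2016), row $i$ of the random matrix is $\xi^TP_i$. Here $\xi$ is a random vector of length $t$, and the $P_i$ are fixed $t\times n$ matrices. Collecting the coefficient of each $\xi_l$ puts this matrix in the form
$$E(\xi)=\sum_{l=1}^t\xi_lA_l.$$

**Definition 3.1** (Rank-one model). A rank-one model with budget $t$ is a sequence $A_1,\dots,A_t$ of real $n\times n$ matrices of rank at most one. It is *normalized* if $\|E(\xi)\|\le\max_l|\xi_l|$ for all $\xi\in\mathbb C^t$.

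When $t=O(n)$, almost all of the $n^2$ directions in matrix space receive no noise. Few directions matter, however. The gradient of a singular value or of an eigenvalue is a matrix of rank one, and the gradient of a difference of two eigenvalues has rank two. We therefore measure how much noise reaches matrices of rank at most two.

**Definition 3.2** (Coverage and effective dimension). The coverage of a model is
$$\nu=\min\Big\{\sum_{l=1}^t|\operatorname{tr}(A_lZ)|\;:\;Z\in\mathbb C^{n\times n},\ \operatorname{rank}Z\le2,\ \|Z\|=1\Big\}.$$
Its effective dimension is $D=t/\nu$.

Smaller $D$ is better. As we will see, $D$ takes over the role of $n$ in (3).

### 3.2 Examples

**Independent entries.** The matrices $e_ie_j^T/n$ form a normalized model with $t=n^2$ and $\nu\ge1/n$. If even one entry is left out, the coverage drops to zero.

**Circulant matrices.** Distinct Fourier vectors $u,v$ satisfy $u^*Ev=0$ for every circulant $E$. Circulant noise therefore misses a rank-one direction.

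**Fastfood matrices.** With its signs and permutation fixed, the core of a Fastfood block (Le et al., 2013) is $\sum_l\xi_la_lb_l^T$ for two orthonormal bases $(a_l)$ and $(b_l)$. Since $a_1^TEb_2=0$, its coverage is zero.

In the last two examples, the transforms of two test vectors can have disjoint supports. We prevent this in two steps. First we make the transform of *every* vector dense. Then we join all pairs of large coordinate sets by random entries.

### 3.3 Construction of the Perturbation

Let $|y|_{(k)}$ be the Euclidean distance from $y$ to the set of vectors with at most $k$ nonzero entries. It is a 1-Lipschitz function of $y$. The next notion follows Guruswami et al. (2010).

**Definition 3.3** (Spread matrix). A matrix $W\in\mathbb R^{N\times n}$ is *$(k,\theta)$-spread* if $\|W\|\le1$ and $|Wx|_{(k)}\ge\theta|x|$ for all $x\in\mathbb R^n$.

The inequality extends to complex $x$ by treating real and imaginary parts separately. Appending zero rows to $W$, or deleting columns, preserves the property.

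Given a spread matrix $W$ and a $d$-expander $\Gamma$ of order $N$, we compute $E(\xi)x$ as follows.

- Form $y=Wx$.
- Write the $t=dN$ entries of $\xi$ in the nonzero positions of $\Gamma$, call this matrix $S(\xi)$, and form $y'=S(\xi)y$.
- Output $d^{-1}W^Ty'$.

In other words,
$$E(\xi)=d^{-1}W^TS(\xi)W.\tag{4}$$
If $w_i^T$ are the rows of $W$, the generators are $d^{-1}w_iw_j^T$ for $\Gamma_{ij}=1$, so (4) is a rank-one model. It is normalized, because $\|S(\xi)\|\le d\max_l|\xi_l|$. Placing local randomness between a code and a transposed code is an architecture known from linear-time hashing over finite fields (Ishai et al., 2008; Druk and Ishai, 2014).

## 4. Theoretical Results

In the first three statements we fix a rank-one model with $\nu>0$, a number $\gamma>0$ and an arbitrary $M\in\mathbb C^{n\times n}$. We put $X=M+\gamma E(\xi)$. No bound on $\|M\|$ is assumed.

**Lemma 4.1** (Simple spectrum). *The discriminant of the characteristic polynomial of $X$ is a nonzero polynomial in $\xi$. Hence $X$ has $n$ distinct eigenvalues for almost every $\xi\in\mathbb C^t$, and for almost every $\xi\in\mathbb R^t$.*

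**Theorem 4.2** (Complex noise). *Let the $\xi_l$ be independent, with densities on $\mathbb C$ bounded by $1/\pi$. Let $\mathcal N(\varepsilon)$ be the number of singular values of $X$ that are at most $\varepsilon$. For all $\varepsilon,\delta>0$ and all Borel sets $\Omega\subset\mathbb C$:*

*(a)* $\ \mathbb E\,\mathcal N(\varepsilon)^2\le4D^2\varepsilon^2/\gamma^2$;

*(b)* $\ \mathbb E\sum_{\lambda_i\in\Omega}\kappa_i^2\le D^2\operatorname{area}(\Omega)/(\pi\gamma^2)$;

*(c)* $\ \mathbb P[\operatorname{gap}(X)\le\delta]\le nD^2\delta^2/\gamma^2$.

**Theorem 4.3** (Real noise). *Let the $\xi_l$ be independent, with densities on $\mathbb R$ bounded by $1/2$. For all $\varepsilon,\delta,R>0$:*

*(a)* $\ \mathbb P[\sigma_{\min}(X)\le\varepsilon]\le D\varepsilon/\gamma$, *provided $M$ is real;*

*(b)* $\ \mathbb E\sum_{|\lambda_i|\le R}\kappa_i\le4nDR/\gamma$;

*(c)* $\ \mathbb P[\operatorname{gap}(X)\le\delta]\le4n^3D\delta/\gamma$.

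Standard Gaussians satisfy these hypotheses. So do the uniform laws on the unit disc and on $[-1,1]$, which we prefer because they give $\|E\|\le1$ in a normalized model.

The proofs average over one variable at a time, as in Wegner (1981). They bound the number of level crossings by an algebraic degree, as in Demmel (1988) and Kane (2011). The closest precedent for parts (a) is due to Nie (2022). He proved a polynomial lower bound on the least singular value of a jointly Gaussian matrix whose bilinear forms are all anti-concentrated.

It remains to make $D$ small. The next lemma reduces this to the construction of spread matrices. The degree that it requires does not depend on $\theta$, and this is what allows linear time.

**Lemma 4.4.** *If $W$ is $(\alpha N,\theta)$-spread and $d\ge96^2/\alpha^4$, then the model (4) has $\nu\ge2^{-17}\alpha^8\theta^6$.*

**Theorem 4.5** (Optimal effective dimension). *For every $n$ there is a normalized rank-one model with $t=O(n)$ and $D=O(n)$, for which $E(\xi)$ and its adjoint can be applied in $O(n\log n)$ time. Such a model can be generated from $O(n\log n)$ random bits, with failure probability $O(n^{-10})$.*

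The model is generated once and then serves every $M$ and every $\gamma$. For this model, Theorem 4.2 gives both bounds in (3) up to a constant. Theorem 4.3(a) likewise gives the tail bound of Sankar et al. (2006).

**Theorem 4.6** (Linear time). *For every $n$ there is an explicit normalized rank-one model with $t=O(n)$ and $D\le n^C$, for which $E(\xi)$ and its adjoint can be applied in $O(n)$ time.*

**Corollary 4.7** (Shattering). *Let $\|M\|\le1$ and $\gamma,p\in(0,1)$, and use the model of Theorem 4.5. If the $\xi_l$ are uniform on the unit disc, then with probability at least $1-p$,*
$$\kappa_V(X)\le\frac{Cn^{3/2}}{\gamma\sqrt p},\qquad\operatorname{gap}(X)\ge\frac{c\gamma\sqrt p}{n^{3/2}}.$$
*If they are uniform on $[-1,1]$, then with probability at least $1-p$,*
$$\kappa_V(X)\le\frac{Cn^2}{\gamma p},\qquad\operatorname{gap}(X)\ge\frac{c\gamma p}{n^4}.$$
*For the model of Theorem 4.6, the same bounds hold with each power of $n$ replaced by $n^C$.*

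At $p=1/n$, the complex bounds are $\kappa_V=O(n^2/\gamma)$ and $\operatorname{gap}=\Omega(\gamma/n^2)$. The first matches the Ginibre bound quoted in Section 2.1, and the second is stronger than $\gamma^4/n^5$.

The real bounds show that every $M$ with $\|M\|\le1$ has a *real* perturbation of norm at most $\gamma$ after which $\kappa_V\le Cn^2/\gamma$. This is the real form of Davies' conjecture, without the logarithmic factor of Jain et al. (2021).

The continuous variables can be rounded. In a normalized model, moving each $\xi_l$ by at most $\varepsilon/2$ gives a matrix $X'$ with $\Lambda_{\varepsilon/2}(X')\subset\Lambda_\varepsilon(X)$. By continuity, each of the $n$ disjoint discs still holds one eigenvalue. So $O(n\log(n/(\gamma p)))$ random bits suffice for shattering.

Finally, the budget and the effective dimension in Theorem 4.5 are optimal.

**Proposition 4.8.**

*(a) Every normalized rank-one model has $D\ge n$.*

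*(b) Let $A_1,\dots,A_t$ have arbitrary ranks, and suppose that unit vectors $u,v$ satisfy $u^*A_lv=0$ for all $l$. Such vectors exist whenever $t<n$. Then there is an $M$ with $\|M\|=1$ such that $\sigma_{\min}(M+\gamma E(\xi))\le\gamma^2\|E(\xi)\|^2$ for all $\xi$ and $\gamma$.*

By (b), a lower bound on $\sigma_{\min}$ proportional to $\gamma$ is impossible with a budget below $n$. It is also impossible for circulant noise, and for noise on a fixed pattern that omits an entry.

## 5. Conclusions

A linear budget of randomness regularizes the spectrum of any matrix, provided that it reaches every direction of rank at most two. This can be arranged in $O(n\log n)$ time with the Gaussian bounds (3), and in $O(n)$ time with polynomial bounds. Our constants are large, and we have not tested the constructions numerically. We do not know whether $D=O(n)$ is attainable in linear time.

## 6. Appendix

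The proofs follow the order of the statements in Section 4. Write $\partial_l$ for the derivative in $\xi_l$. A simple eigenvalue satisfies $\partial_l\lambda_i=\gamma\operatorname{tr}(A_l\Pi_i)$. For $Z$ of rank at most two, Definition 3.2 and the Cauchy–Schwarz inequality give
$$\sum_l|\operatorname{tr}(A_lZ)|\ge\frac tD\|Z\|,\qquad\sum_l|\operatorname{tr}(A_lZ)|^2\ge\frac t{D^2}\|Z\|^2.\tag{5}$$
For $i\ne j$, the matrix $\Pi_i-\Pi_j$ has rank two. It has the eigenvalue $1$, so its norm is at least $1$.

### Proof of Lemma 4.1

Choose $\xi^0\in\mathbb C^t$ at which the number of distinct eigenvalues is largest. Suppose that some eigenvalue there has algebraic multiplicity $m\ge2$. By maximality it does not split in a neighbourhood of $\xi^0$. In that neighbourhood it equals $\lambda(\xi)=\operatorname{tr}(X\Pi(\xi))/m$, where $\Pi(\xi)$ is its Riesz projector, so it is holomorphic.

Move $\xi^0$ within the neighbourhood so as to maximize the rank of $X-\lambda I$. This rank is then constant near $\xi^0$. Hence every kernel vector $v$ at $\xi^0$ extends to a holomorphic kernel vector $v(\xi)$. Differentiate $(X-\lambda I)v(\xi)=0$ and multiply by a left kernel vector $u^*$. This gives
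$$\gamma\,u^*A_lv=(\partial_l\lambda)\,u^*v\quad\text{for all }l.$$

We can choose nonzero $u,v$ with $u^*v=0$. This is clear if the kernel has dimension at least two. If it has dimension one, then $m\ge2$ puts $v$ in the range of $X-\lambda I$, which $u^*$ annihilates. Now $Z=vu^*$ contradicts $\nu>0$. So the spectrum is simple at some point, and the discriminant is not the zero polynomial. ∎

**Restriction to a line.** In the next two proofs we fix $l$, condition on the other coordinates, and write $\zeta=\xi_l$. Since $A_l$ has rank at most one,
$$\det(zI-X)=f(z)+\zeta h(z),$$
where $f$ is monic of degree $n$ and $\deg h<n$. By Lemma 4.1, for almost every conditioning the spectrum is simple outside a finite set of values of $\zeta$. We discard that set, so the eigenvalues are locally holomorphic in $\zeta$.

Landau's inequality bounds $\prod_i\max(1,|\lambda_i|)$ by the Euclidean norm of the coefficient vector of $f+\zeta h$. Therefore
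$$\prod_i(1+|\lambda_i(\zeta)|)=O(|\zeta|)\quad\text{as }\zeta\to\infty.\tag{6}$$

### Proof of Theorem 4.2

**(a)** Let $F=\log\det(XX^*+\varepsilon^2I)$. Put $G=(XX^*+\varepsilon^2I)^{-1}$ and $G'=(X^*X+\varepsilon^2I)^{-1}$. Let $(\sigma_i,u_i,v_i)$ be the singular triples of $X$. Differentiating twice and using $I-X^*GX=\varepsilon^2G'$, we obtain
$$\partial_l\bar\partial_lF=\gamma^2\varepsilon^2\operatorname{tr}(A_l^*GA_lG')=\gamma^2\varepsilon^2\sum_{i,j}\frac{|u_i^*A_lv_j|^2}{(\sigma_i^2+\varepsilon^2)(\sigma_j^2+\varepsilon^2)}.$$
Keep the terms with $\sigma_i,\sigma_j\le\varepsilon$ and apply (5) to $Z=v_ju_i^*$. This yields
$$\sum_l\partial_l\bar\partial_lF\ge\frac{\gamma^2t}{4D^2\varepsilon^2}\,\mathcal N(\varepsilon)^2.\tag{7}$$

By the Cauchy–Binet formula, $e^F$ is the sum of the squared moduli of the maximal minors of $[X\ \ \varepsilon I]$. Each minor is affine in $\zeta$. Hence $e^F=a|\zeta-\zeta_0|^2+b$ with $a\ge0$ and $b>0$, and
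$$\int_{\mathbb C}\partial_l\bar\partial_lF\,d^2\zeta=\int_{\mathbb C}\frac{ab}{(a|\zeta-\zeta_0|^2+b)^2}\,d^2\zeta\le\pi.$$
The integrand is nonnegative and the density is at most $1/\pi$, so $\mathbb E\,\partial_l\bar\partial_lF\le1$. Taking expectations in (7) proves (a).

**(b)** If $f(z)\ne0$, at most one $\zeta$ makes $z$ an eigenvalue. The area formula therefore gives
$$\int_{\mathbb C}\sum_{\lambda_i\in\Omega}|\partial_l\lambda_i|^2\,d^2\zeta\le\operatorname{area}(\Omega).$$
Summing over $l$ and using the density bound,
$$\mathbb E\sum_{\lambda_i\in\Omega}\sum_l|\partial_l\lambda_i|^2\le t\operatorname{area}(\Omega)/\pi.$$
By (5) with $Z=\Pi_i$, the inner sum is at least $\gamma^2t\kappa_i^2/D^2$. This proves (b).

**(c)** The product $Q_z(\zeta)=\prod_{i\ne j}(\lambda_i-\lambda_j-z)$ is symmetric in the eigenvalues, so it is a polynomial in $\zeta$. Each factor has modulus at most $(1+|z|)(1+|\lambda_i|)(1+|\lambda_j|)$. By (6), the degree of $Q_z$ is at most $2n$. Also $Q_z(0)\ne0$ for all but finitely many $z$.

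The order of a zero of $Q_z$ is at least the number of factors that vanish there. So for almost every $z$, at most $2n$ triples $(\zeta,i,j)$ satisfy $\lambda_i-\lambda_j=z$. The area formula on the disc $|z|\le\delta$ now gives
$$\mathbb E\sum_{i\ne j}\mathbf 1\{|\lambda_i-\lambda_j|\le\delta\}\sum_l|\partial_l(\lambda_i-\lambda_j)|^2\le2nt\delta^2.$$
By (5) with $Z=\Pi_i-\Pi_j$, the inner sum is at least $\gamma^2t/D^2$. When $\operatorname{gap}\le\delta$, at least two ordered pairs contribute. This proves (c). ∎

### Proof of Theorem 4.3

Now $\zeta$ is real. We use the one-dimensional area formula: for locally Lipschitz real $\phi$,
$$\int|\phi'|\,\mathbf 1\{\phi\in I\}\,d\zeta=\int_I\#\{\zeta:\phi(\zeta)=x\}\,dx.$$

**(a)** Theorem 4.2(a) shows that $\det X$ is a nonzero polynomial in $\xi$. So $\sigma=\sigma_{\min}(X)$ is almost surely positive. Being Lipschitz, it is also almost surely differentiable.

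At such a point, take real unit vectors with $Xv=\sigma u$. The smooth function $|X(\xi)v|$ touches $\sigma$ from above there, so $\partial_l\sigma=\gamma u^TA_lv$. By (5), $\sum_l|\partial_l\sigma|\ge\gamma t/D$.

If $\sigma=x$, then
$$\det\begin{pmatrix}-xI&X\\X^T&-xI\end{pmatrix}=0.$$
This determinant has degree at most two in $\zeta$. For all but finitely many $x$, it is not the zero polynomial. Hence $\int|\partial_l\sigma|\mathbf 1\{\sigma\le\varepsilon\}\,d\zeta\le2\varepsilon$, and the corresponding expectation is at most $\varepsilon$. Summing over $l$ proves (a).

**(b)** If $h=0$, the eigenvalues do not move along the line. Suppose that $h\ne0$. Then $f/h$ is nonconstant, so $\operatorname{Im}(f\bar h)$ is a nonzero real polynomial on the plane, of degree at most $2n$.

All but finitely many vertical lines avoid the roots of $h$ and are not contained in the zero set of this polynomial. On such a line, a point $z$ is an eigenvalue only for $\zeta=-f(z)/h(z)$. This value is real for at most $2n$ points $z$. Therefore
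$$\int\sum_{|\lambda_i|\le R}|\partial_l\operatorname{Re}\lambda_i|\,d\zeta\le4nR.$$
Horizontal lines give the same bound for the imaginary parts. With the density bound, we get $\mathbb E\sum_{|\lambda_i|\le R}|\partial_l\lambda_i|\le4nR$. Sum over $l$ and use $\sum_l|\partial_l\lambda_i|\ge\gamma t\kappa_i/D$.

**(c)** Let $\mu_i(\zeta)=\overline{\lambda_i(\bar\zeta)}$. These are the roots of the polynomial obtained from $f+\zeta h$ by conjugating the coefficients of $f$ and $h$. For real $x$, set
$$Q_x(\zeta)=\prod_{i,j,k,m}(\lambda_i-\lambda_j+\mu_k-\mu_m-2x).$$
By symmetry this is a polynomial in $\zeta$, and by (6) its degree is at most $4n^3$. It is nonzero for all but finitely many $x$.

For real $\zeta$, the factor with $(k,m)=(i,j)$ vanishes exactly when $\operatorname{Re}(\lambda_i-\lambda_j)=x$. So for almost every $x$, at most $4n^3$ triples $(\zeta,i,j)$ satisfy this equation. Multiplying $X$ by $\sqrt{-1}$ gives the same count for the imaginary parts. Integrating over $|x|\le\delta$ and summing over $l$,
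$$\mathbb E\sum_{i\ne j}\mathbf 1\{|\lambda_i-\lambda_j|\le\delta\}\sum_l|\partial_l(\lambda_i-\lambda_j)|\le8n^3t\delta.$$
The inner sum is at least $\gamma t/D$, and at least two ordered pairs contribute when $\operatorname{gap}\le\delta$. ∎

### Proof of Lemma 4.4

Let $Z$ have rank at most two and norm one, and put $Y=WZ^TW^T$. The sum in Definition 3.2 equals $d^{-1}\sum_{\Gamma_{ij}=1}|Y_{ij}|$. We will find a large submatrix of $Y$ in which every entry is large. This is an elementary instance of a phenomenon studied by Alon et al. (2005).

*Many large entries.* By spreadness, every vector $Wx$ has at least $\alpha N$ entries of modulus at least $\theta|x|/\sqrt N$. Take a unit vector $v$ with $|Z^Tv|=1$ and apply this to $x=Z^Tv$. It follows that at least $\alpha N$ rows of $WZ^T$ have length at least $\theta/\sqrt N$. Applying $W$ to each of these rows shows that at least $\alpha^2N^2$ entries satisfy $|Y_{ij}|\ge\theta^2/N$.

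The singular value decomposition of $Z^T$ gives vectors $p_i,q_j\in\mathbb C^2$ with
$$Y_{ij}=p_i^Tq_j,\qquad\sum_i|p_i|^2\le2,\qquad\sum_j|q_j|^2\le2.$$
Discard the rows with $|p_i|^2>8/(\alpha^2N)$ and the columns with $|q_j|^2>8/(\alpha^2N)$. There are at most $\alpha^2N/4$ of each, so at least $\alpha^2N^2/2$ large entries remain. Each of them satisfies
$$|p_i|,|q_j|\ge b:=\frac{\alpha\theta^2}{\sqrt{8N}},\qquad\frac{|Y_{ij}|}{|p_i||q_j|}\ge\frac{\alpha^2\theta^2}8.$$
From now on, keep only the rows with $|p_i|\ge b$ and the columns with $|q_j|\ge b$.

*A submatrix of large entries.* Let $R_i$ be the orthogonal projector onto the span of $p_i$. Let $R_j'$ be the orthogonal projector onto $\{x\in\mathbb C^2:x^Tq_j=0\}$. Then
$$\|R_i-R_j'\|_F=\sqrt2\,\frac{|Y_{ij}|}{|p_i||q_j|}.\tag{8}$$
These differences lie in the three-dimensional real space of traceless Hermitian matrices. Fix an orthonormal basis of that space. For one of the six signed basis elements $\tau$, at least $\alpha^2N^2/12$ pairs $(i,j)$ satisfy
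$$\operatorname{tr}(\tau R_i)-\operatorname{tr}(\tau R_j')\ge s:=\sqrt{2/3}\,\alpha^2\theta^2/8.\tag{9}$$

Let $m=\lceil\alpha^2N/24\rceil$. Let $I$ consist of the $m$ rows with the largest values of $\operatorname{tr}(\tau R_i)$. Let $J$ consist of the $m$ columns with the smallest values of $\operatorname{tr}(\tau R_j')$. Then (9) holds on all of $I\times J$. Otherwise every pair satisfying (9) would use one of the first $m-1$ rows or one of the first $m-1$ columns in these orders. That would allow only $2(m-1)N<\alpha^2N^2/12$ pairs.

By (8), every entry of $Y$ in $I\times J$ has modulus at least $b^2s/\sqrt2\ge\alpha^4\theta^6/(111N)$.

*The expander meets the submatrix.* The assumption on $d$ gives $2\sqrt d\le dm/(2N)$. So $\Gamma$ has at least $dm^2/(2N)\ge d\alpha^4N/1152$ ones in $I\times J$. The lemma follows because $111\cdot1152<2^{17}$. ∎

### Proof of Theorem 4.5

We start from a matrix that spreads every vector over about $n/\log^4n$ coordinates, and we improve it five times. Boosting spread in stages is an idea of Guruswami et al. (2010). The following lemma is one stage.

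Let $\Gamma$ be a $q$-expander of order $N$, with $q\ge\log N$. Give its entries independent random signs, divide by $\sqrt q$, and call the result $T$. By Theorem 2.3(b) and (c), there is an absolute constant $K\ge1$ with $\mathbb P[\|T\|>K]\le N^{-10}$.

**Lemma 6.1.** *For each $\theta\in(0,1]$ there is a constant $c_\theta>0$ with the following property. Let $W\in\mathbb R^{N\times n}$ be $(k,\theta)$-spread, for an integer $k\ge1$, and put $m=\min(N,kq)$. Let the integer $s\in[1,N]$ satisfy $s\log(eN/s)\le c_\theta m$. Then*
$$W'=\frac1{\sqrt2}\begin{pmatrix}W\\K^{-1}TW\end{pmatrix}$$
*is $(s,c_\theta)$-spread with probability at least $1-N^{-10}-e^{-c_\theta m}$.*

*Proof.* Put $a=\theta^2/4$ and $\eta=\theta/(64K)$.

First fix a vector $z$ with $|z|\le1$ and $|z|_{(k)}\ge\theta/2$. Let $y$ be $z$ with its $k$ largest entries set to zero. Then $|y|^2\ge a$ and $y_j^2\le1/k$. Set $v_i=q^{-1}\sum_j\Gamma_{ij}y_j^2$. The regularity and the spectral bound of $\Gamma$ give
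$$\sum_iv_i\ge a,\qquad\sum_iv_i^2\le\frac1N+\frac4q\sum_jy_j^4\le\frac5m.$$

The entries $(Tz)_i$ are independent Rademacher sums with variances at least $v_i$. By the Paley–Zygmund inequality, the indicators $\chi_i=\mathbf 1\{(Tz)_i^2\ge v_i/4\}$ have means at least $3/16$. By Hoeffding's inequality, $\sum_iv_i\chi_i\ge a/8$ except with probability $e^{-a^2m/640}$.

If $c_\theta$ is small, any $s$ of the $v_i$ sum to at most $\sqrt{5s/m}\le a/16$. So, with the same probability,
$$|Tz|_{(s)}\ge\sqrt{a/64}=\theta/16.\tag{10}$$

Next let $\mathcal Z$ be the set of $s$-sparse vectors $z$ with $|z|\le1$ and $|z|_{(k)}\ge\theta/2$. It contains an $\eta$-net of size at most $(eN/s)^s(3/\eta)^s$. If $c_\theta$ is small, (10) holds on the whole net except with probability $e^{-c_\theta m}$. Assume this, and assume $\|T\|\le K$, so that $\|W'\|\le1$.

Let $x$ be a unit vector and suppose that $|Wx|_{(s)}<\eta$. The vector formed by the $s$ largest entries of $Wx$ then lies in $\mathcal Z$. So $Wx$ is within $2\eta$ of a net point, and
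$$|TWx|_{(s)}\ge\theta/16-2K\eta=2K\eta.$$
Thus one of $|Wx|_{(s)}$ and $|K^{-1}TWx|_{(s)}$ is always at least $\eta$. Hence $|W'x|_{(s)}\ge\eta/\sqrt2$. ∎

We return to the theorem. For bounded $n$, the first example of Section 3.2 suffices, so let $n$ be large. Since columns of $W$ may be deleted, we may also take $n$ to be a power of two.

*The starting matrix.* Let $H$ be the normalized Walsh–Hadamard matrix, $U=H^T\Delta H$ and $k_0=\lfloor cn/\log^4n\rfloor$. Consider
$$\rho=\max_{|J|\le k_0}\|U_{J\times J}\|=\sup_u\Big|\sum_i\Delta_{ii}(Hu)_i^2\Big|,$$
where $u$ ranges over $k_0$-sparse unit vectors. This is a convex function of the signs. It is $\sqrt{k_0/n}$-Lipschitz, because every entry of $Hu$ has modulus at most $\sqrt{k_0/n}$. For small $c$, Theorem 2.3(a) and (c) give $\rho\le1/2$ with probability $1-O(n^{-10})$.

On this event consider the isometry
$$W_0=\frac1{\sqrt2}\begin{pmatrix}I\\U\end{pmatrix}.$$
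The Gram matrix of any $k_0$ of its rows has norm at most $(1+\rho)/2\le3/4$. Hence $W_0$ is $(k_0,1/2)$-spread.

*Five rounds.* In round $j=1,\dots,5$, use Theorem 2.1 to choose a $q$-expander with $2\log n\le q\le C\log n$. Take its order $N$ to be at least the number of rows of $W_{j-1}$ and at most $C$ times that number. Pad $W_{j-1}$ to $N$ rows. Apply Lemma 6.1 with
$$m=\min(N,k_{j-1}q),\qquad s=k_j=\Big\lfloor\frac{c_jm}{\log(eN/m)}\Big\rfloor,$$
and call the result $W_j$. This choice is admissible for a small constant $c_j$, since $s\log(eN/s)\le c_jm(2+\log(1/c_j))$.

In every round $N=O(n)$, and $\theta$ stays above an absolute constant. By induction,
$$k_j\ge\frac{c\,n(\log n)^{j-4}}{(\log\log n)^j}\quad\text{for }j\le4.$$
In the fifth round, therefore, $k_4q\ge N$. So $m=N$ and $k_5\ge cn$.

Thus $W_5$ has $O(n)$ rows and is $(cn,c)$-spread, with probability $1-O(n^{-10})$. Pad it once more and apply Lemma 4.4 with an expander of constant degree. This gives $t=O(n)$ and $\nu\ge c$, so $D=O(n)$.

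The matrix $W_5$ is composed of two Hadamard transforms, a sign diagonal, and five matrices with $O(n\log n)$ signed entries. This gives the bounds on time and on random bits. ∎

### Proof of Theorem 4.6

We run the recursive code of Spielman (1996) over the reals and track its conditioning under erasures. Let $B_L$ be the $(L/2)\times L$ biadjacency matrix from Theorem 2.2. The next lemma shrinks the set of unknown coordinates at a constant cost in norm. Its last step is the $\ell_1$ argument of Berinde et al. (2008).

**Lemma 6.2.** *Let $J$ be a set of at most $\beta L$ columns of $B=B_L$, and let $F$ be a set of rows. There is a subset $J'\subset J$ with $|J'|\le|F|/2$ such that, for all $y\in\mathbb R^L$,*
$$|y_{(J')^c}|_1\le3\big(|y_{J^c}|_1+|(By)_{F^c}|_1\big).$$

*Proof.* Let $J'$ be a largest subset of $J$ with $|\partial J'\setminus F|\le\frac34d_0|J'|$. The empty set qualifies, so $J'$ exists. Expansion gives $\frac18d_0|J'|\le|F|$, and therefore $|J'|\le|F|/2$.

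Put $F'=F\cup\partial J'$ and $V=J\setminus J'$. By maximality, $|\partial U\setminus F'|\ge\frac34d_0|U|$ for every $U\subset V$.

Order $V$ by decreasing $|y_j|$. Assign each row in $\partial V\setminus F'$ to its first neighbour in this order, and let $a_j$ be the number of rows assigned to $j$. The first $k$ of the $a_j$ sum to at least $\frac34d_0k$. Summation by parts gives $\sum_ja_j|y_j|\ge\frac34d_0|y_V|_1$.

In each assigned row, keep one edge to the first neighbour and subtract all other edges from $V$. The triangle inequality gives
$$|(By_V)_{(F')^c}|_1\ge\sum_{j\in V}\big(a_j-(d_0-a_j)\big)|y_j|\ge\tfrac12d_0|y_V|_1.$$
Rows outside $F'$ have no neighbour in $J'$. So the left side is at most $|(By)_{F^c}|_1+d_0|y_{J^c}|_1$. The lemma follows because $(J')^c=V\cup J^c$. ∎

Fix a constant $n_0$ above which Theorem 2.2 applies, and put $\alpha=\min(\beta,1/(2n_0))$. For powers of two $n$, define $\Phi_n:\mathbb R^n\to\mathbb R^{4n}$ as follows. If $n\le n_0$, let $\Phi_nx=(x,0,0,0)$. Otherwise let
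$$\Phi_nx=(x,\ y,\ B_{2n}y),\qquad y=\Phi_{n/2}(B_nx).$$
The level of size $n$ costs $O(n)$ operations, and the sizes halve. So $\Phi_n$ and its transpose are applied in $O(n)$ time. Each level increases the $\ell_1\to\ell_1$ norm by at most a constant factor, so $\|\Phi_n\|\le n^C$.

We claim that, for every set $F$ of at most $\alpha n$ coordinates,
$$|x|_1\le n^4\,|(\Phi_nx)_{F^c}|_1.\tag{11}$$
For $n\le n_0$ the set $F$ is empty and the claim is clear. For larger $n$, let $r=|(\Phi_nx)_{F^c}|_1$. Let $F_1,F_2,F_3$ be the parts of $F$ in the three blocks.

1. Apply Lemma 6.2 to $B_{2n}$, with columns $F_2$ and rows $F_3$. It gives a set $J'$ with $|J'|\le\alpha n/2$ and $|y_{(J')^c}|_1\le3r$.
2. The induction hypothesis, applied with the set $J'$, gives $|B_nx|_1\le3(n/2)^4r$.
3. Apply Lemma 6.2 to $B_n$, with columns $F_1$ and no rows. It gives $|x|_1\le3r+9(n/2)^4r\le n^4r$.

This proves (11). Comparing $\ell_1$ and $\ell_2$ norms shows that $W=n^{-C}\Phi_n$ is $(\alpha n,n^{-C'})$-spread for a constant $C'$.

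General $n$ is handled by deleting columns, and bounded $n$ by the first example of Section 3.2. Pad $W$ and apply Lemma 4.4. The required degree is constant, because it does not depend on $\theta$. Hence $t=O(n)$ and $\nu\ge n^{-O(1)}$, and (4) is applied in $O(n)$ time. ∎

### Proof of Corollary 4.7

The models are normalized, so all eigenvalues lie in the disc of radius $2$. For complex noise, combine Theorem 4.2(b), inequality (2) and Markov's inequality, and then use Theorem 4.2(c). Each of the bounds
$$\kappa_V\le\frac D\gamma\sqrt{\frac{8n}p},\qquad\operatorname{gap}\ge\frac\gamma D\sqrt{\frac p{2n}}$$
fails with probability at most $p/2$. For real noise, Theorem 4.3(b) and (c) show the same for
$$\kappa_V\le\frac{16nD}{\gamma p},\qquad\operatorname{gap}\ge\frac{\gamma p}{8n^3D}.$$
Substitute $D=O(n)$ or $D\le n^C$. ∎

### Proof of Proposition 4.8

**(a)** Normalization and the rank condition give $\|A_l\|_F=\|A_l\|\le1$. For independent uniform unit vectors $u,v\in\mathbb R^n$, we have $\mathbb E|u^TA_lv|\le\|A_l\|_F/n\le1/n$. Hence $\nu\le t/n$, which means $D\ge n$.

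**(b)** If $t<n$, take any unit vector $v$ and a unit vector $u$ orthogonal to $A_1v,\dots,A_tv$.

Given such $u$ and $v$, let $M$ annihilate $v$ and map $v^\perp$ isometrically onto $u^\perp$. Then $MM^*=I-uu^*$. Write $E=E(\xi)$ and put $x=v-\gamma M^*Ev$. The range of $M^*$ is $v^\perp$, so $|x|\ge1$. Since $u^*Ev=0$,
$$(M+\gamma E)x=\gamma uu^*Ev-\gamma^2EM^*Ev=-\gamma^2EM^*Ev.$$
Therefore $\sigma_{\min}(M+\gamma E)\le\gamma^2\|E\|^2$. ∎
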